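# Dynamic Regret with Loss Values and Heavy-Tailed Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in which the learner observes, at the point it plays, the value of a bounded Lipschitz loss and one unbiased stochastic subgradient. The gradient noise has a bounded conditional $p$-th moment, $p\in(1,2]$. Against comparators of path length $P\ge1$, gradients alone give regret of order $T^{1/p}P^{(p-1)/p}$, and values alone give $T^{2/3}P^{1/3}$. We show that with both observations the minimax regret in fixed dimension is, up to logarithmic factors,

$$\sqrt T+T^{2/(p+2)}P^{p/(p+2)} .$$

For every $p\in(1,2)$ this improves on both rates by a power of $T/P$. At $p=3/2$, each observation alone gives $T^{2/3}P^{1/3}$ and the two together give $T^{4/7}P^{3/7}$. We determine the dependence on all scale parameters, on every compact convex domain, up to a factor $O(d^{3/2}\log^3T)$, and we show that a polynomial dependence on the dimension $d$ is necessary. The algorithm maintains weighted particles, reweights them with the values, and moves them with the gradients. An appendix shows that noisy values improve the exponent exactly when their moment order exceeds $p$.

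## 1 Introduction

A learner that computes a stochastic gradient often sees its loss as well. Regret analyses of first-order methods usually discard this number, and with light-tailed noise nothing is lost in the worst case. With heavy-tailed noise the situation is less clear, because a loss can be bounded while its gradient estimates have infinite variance. This paper asks how much the loss value is worth to a learner that must follow a moving comparator.

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $\ell_1,\dots,\ell_T$ be bounded Lipschitz convex losses. After playing $x_t$, the learner observes $\ell_t(x_t)$ and a stochastic subgradient at $x_t$. Its dynamic regret against $u_{1:T}\in\mathcal X^T$ is

$$R_T(u_{1:T})=\sum_{t=1}^T\bigl(\ell_t(x_t)-\ell_t(u_t)\bigr),\qquad\text{where}\quad\sum_{t=2}^T\|u_t-u_{t-1}\|\le P .$$

In this introduction $d$ is fixed, all scales equal one, and $1\le P\le T-1$.

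Each observation has been studied on its own. With gradients only, Aggarwal (2026a) shows that the minimax regret is $\Theta(T^{1/p}P^{(p-1)/p})$. That paper notes that a single loss value would reveal the hidden sign in each block of its hard instance, and it excludes values from the model. With values only, the problem is non-stationary bandit convex optimization, for which Liu et al. (2025) obtain $\widetilde O(T^{2/3}P^{1/3})$.

One might expect that values restore the exact-gradient rate $\sqrt{TP}$, or that the learner can only use the better of the two observations. Neither is true when $p<2$.

**Contributions.**

- *The minimax rate.* Theorem 6.1 shows that the minimax regret with both observations is
$$\widetilde\Theta\bigl(T^{2/(p+2)}P^{p/(p+2)}\bigr).\tag{1.1}$$
The exponent $p/(p+2)$ of $P/T$ lies strictly between $\max\{1/3,(p-1)/p\}$ and $1/2$ for all $p\in(1,2)$. The theorem covers every Lipschitz constant, noise level and path budget.
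- *An explicit algorithm.* Algorithm 1 attains (1.1) against adversarially chosen nonsmooth losses, with one query per round (Theorem 5.1). It is given the problem parameters, and its running time is polynomial in $T$ for fixed $d$.
- *The limits of the gain.* Values improve the rate by at most a constant factor if their range is unrestricted, or if the domain is a ball of dimension at least $\sqrt T$. If they are noisy with only a $q$-th moment, they improve the exponent if and only if $q>p$ (Corollary B.1).

| Result | Feedback | Regret | At $p=3/2$ |
|---|---|---|---|
| Zhang et al. (2018) | exact gradient | $\Theta(\sqrt{TP})$ | $T^{1/2}P^{1/2}$ |
| Aggarwal (2026a) | heavy-tailed gradient | $\Theta(T^{1/p}P^{(p-1)/p})$ | $T^{2/3}P^{1/3}$ |
| Liu et al. (2025) | value | $\widetilde O(T^{2/3}P^{1/3})$ | $T^{2/3}P^{1/3}$ |
| **Theorem 6.1** | value and heavy-tailed gradient | $\widetilde\Theta(T^{2/(p+2)}P^{p/(p+2)})$ | $T^{4/7}P^{3/7}$ |

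*Table 1. The closest results, for fixed dimension, unit scales and $1\le P\le T-1$.*

The joint gain needs both heavy tails and movement. For $p=2$, gradients alone are optimal. For a fixed comparator, values alone give $\widetilde O(\sqrt T)$.

**Technical novelty.** The two observations are useful at different spatial scales. The cost of gradient noise is proportional to the diameter of the region being searched, whereas the cost of learning from values does not shrink with that region. At resolution $r$, the comparator changes cell about $K=P/r$ times. Following the cell with values should cost $\sqrt{TK}$. Following the comparator inside its cell with gradients should cost $rT^{1/p}K^{(p-1)/p}$. Balancing the two gives (1.1).

The difficulty is to make these costs add. Treating the cells as unrelated arms costs a power of their number. A convex bandit algorithm avoids that cost, but the cells no longer have convex losses on a fixed domain once each runs its own gradient learner.

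Lemma 5.3 resolves this. For a well-conditioned weighted set of particles, it constructs one sampling distribution and, for each particle, an affine minorant of the loss. The height of the minorant at its particle can be estimated from the value alone, and its slope from the gradient alone. The weighted average of the heights is the learner's expected loss, up to a negligible error. Exponential weights on the heights and gradient descent on the slopes can then be analyzed separately.

The lower bound replaces linear losses by rounded cones whose minimizers make many short moves. A short move changes the values very little, and rare large gradients hide its direction.

## 2 Related Work

**Dynamic regret with gradients.** Path-length bounds originate with Zinkevich (2003), and Zhang et al. (2018) give the optimal exact-gradient rate. Z. Liu (2025) shows that unclipped gradient methods have optimal static regret under heavy tails, and our Lemma 5.4 uses that type of one-step analysis. Aggarwal (2026a) obtains the dynamic rate, and Aggarwal (2026b) extends it to all intervals. Both use gradient-only feedback, and their algorithms, unlike ours, are parameter-free. Our lower bound takes its rarely informative gradient oracle from the first of these papers.

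**Bandit convex optimization.** Bubeck et al. (2017) run exponential weights on surrogate losses that can be estimated from one value. Gaussian surrogates and their quadratic approximations appear in Lattimore and György (2023) and Fokkema et al. (2024), and the heights in Lemma 5.3 are closely related to these. The additional property needed here is that each height extends to a global affine minorant whose slope the gradient oracle estimates.

Bakhtiari et al. (2026) obtain static regret $\widetilde O(d^{3/2}\sqrt T)$ for adversarial convex bandits. Our bound has that order at $P=0$, and we do not claim this special case as new. For moving comparators, Liu et al. (2025) improve on Zhao et al. (2021) by reducing path length to a number of switches. That reduction pays the Lipschitz cost for movement between switches, which is the cost that gradients reduce here.

**Standard tools.** We use fixed share (Herbster and Warmuth, 1998) and a bonus inversely proportional to the sampling probability, as in Exp3.P (Auer et al., 2002). The trimming step is a regularized version of the outlier removal of Dunagan and Vempala (2004). The dimension factor in the lower bound comes from a hypercube argument in the manner of Shamir (2013).

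## 3 Problem Setup

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter $D>0$, and $T\ge2$. The convex losses are fixed in advance. Each has a measurable subgradient selection $s_t$, and

$$\|s_t(x)\|\le G,\qquad|\ell_t(x)|\le V\qquad(x\in\mathcal X),$$

where $V\ge GD>0$. A loss varies by at most $GD$ over $\mathcal X$, so a larger $V$ allows larger additive offsets.

Let $\mathcal F_{t-1}$ be generated by the learner's random draws and observations before round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. In round $t$ the learner makes fresh independent draws and plays $x_t$. Adding these draws to $\mathcal F_{t-1}$ gives $\mathcal F_t^-$. The learner then observes $y_t=\ell_t(x_t)$ and $g_t=s_t(x_t)+\epsilon_t$, where

$$\mathbb E[\epsilon_t\mid\mathcal F_t^-]=0,\qquad\mathbb E[\|\epsilon_t\|^p\mid\mathcal F_t^-]\le\sigma^p\tag{3.1}$$

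for some $p\in(1,2]$ and $\sigma>0$. The gradient-only lower bound of Aggarwal (2026a) also holds under this conditional moment bound.

Our upper bound allows noisy values. It needs only that, for some $q\in(1,2]$,

$$\mathbb E[y_t\mid\mathcal F_t^-]=\ell_t(x_t),\qquad\mathbb E[|y_t|^q\mid\mathcal F_t^-]\le V^q.\tag{3.2}$$

Exact values satisfy (3.2) with $q=2$.

For $P\in[0,D(T-1)]$, let $\mathcal U(P)$ be the set of deterministic comparator sequences of path length at most $P$. The minimax regret $\mathfrak R_T$ is the infimum over learners of the supremum of $\mathbb ER_T(u_{1:T})$ over losses, oracles satisfying (3.1), and $u_{1:T}\in\mathcal U(P)$. In this definition the values are exact and the learner knows all parameters.

With $\Lambda=1+P/D$, put

$$A_T=GD\sqrt{T\Lambda},\qquad B_T=\sigma DT^{1/p}\Lambda^{(p-1)/p},\qquad C_T=GDT .$$

Every learner has $R_T\le C_T\le VT$. We use two results of Aggarwal (2026a).

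**Proposition 3.1 (Gradient-only bounds).**

(a) A restarted AdaGrad learner that ignores the values has $\mathbb ER_T\le3(A_T+B_T)$ for every comparator in $\mathcal U(P)$.

(b) Let $o$ and $v$ be the midpoint and unit direction of a diameter of $\mathcal X$. For every learner that observes exact gradients, there are losses $\ell_t(x)\in\{0,\pm G\langle v,x-o\rangle\}$ and a comparator in $\mathcal U(P)$ with $\mathbb ER_T\ge A_T/8$.

The losses in (b) are bounded by $V$, and their values can be computed from their gradients. Hence $\mathfrak R_T\ge A_T/8$ in our model as well.

The symbols $\lesssim$ and $\gtrsim$ hide numerical constants only. We write $\operatorname{clip}_b$ for the projection of $\mathbb R$ onto $[-b,b]$.

## 4 Algorithm

Fix a resolution $r\in[D/T,D]$ and a maximal $r$-separated set $c_1,\dots,c_N\in\mathcal X$. This set is an $r$-net, and comparing volumes gives $N\le(3T)^d$. Particle $i$ has a weight $w_i>0$ and a position $z_i$ in the convex cell

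$$\mathcal X_i=\{x\in\mathcal X:\|x-c_i\|\le2r\}.$$

Set

$$\delta=\frac DT,\qquad\kappa=2d\log(1+T^2),\qquad\tau=\frac1{4\sqrt{\log T}},\qquad\Xi=\frac{3\kappa}\tau .$$

Since $T\ge2$, we have $\kappa\ge3d$, $\tau\le1/3$ and $\Xi\ge27$.

**Regular groups.** For a nonempty set $S$ of particles, let $w(S)$ be its total weight and $\bar w_i=w_i/w(S)$. Let $m$ and $\Gamma$ be the mean and covariance of the positions under $\bar w$, and define

$$h_i=\kappa^{-1/2}(\Gamma+\delta^2I)^{-1/2}(z_i-m),\qquad i\in S.$$

Call $S$ *regular* if $\|h_i\|\le1$ for all $i\in S$.

The procedure $\mathrm{Trim}(S)$ finds a regular subset. For $S'\subseteq S$ with weighted mean $m'$, let

$$\Sigma(S')=\delta^2I+\sum_{i\in S'}\frac{w_i}{w(S)}(z_i-m')(z_i-m')^\top .$$

Start with $S'=S$. While some $i\in S'$ satisfies $(z_i-m')^\top\Sigma(S')^{-1}(z_i-m')>\kappa$, delete the first such $i$ and recompute $m'$ and $\Sigma(S')$. Return $S'$.

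**Sampling from a group.** For a regular set $S$ and $\xi\in\mathbb R^d$, define

$$\phi_i(\xi)=1+\operatorname{clip}_{1/2}\langle\xi,h_i\rangle,\qquad x_S(\xi)=m+\sum_{i\in S}\bar w_i\phi_i(\xi)(z_i-m).\tag{4.1}$$

With $\bar\phi=\sum_i\bar w_i\phi_i$, we have $x_S=\sum_i\bar w_i(1+\phi_i-\bar\phi)z_i$. This is a convex combination, so $x_S(\xi)\in\mathcal X$. The value estimates use the kernel

$$k_i(\xi)=\phi_i(\xi)\Bigl(1+d+\frac{\langle\xi,\kappa h_i-\xi\rangle}{\tau^2}\Bigr)-\mathbf 1\{|\langle\xi,h_i\rangle|<\tfrac12\}\,\langle h_i,\kappa h_i-\xi\rangle.\tag{4.2}$$

**Parameters.** Let $K=1+P/r$ and $H=K\log(eNT)$, and set

$$\eta=\frac{(H/T)^{1/q}}{\Xi V},\qquad\mu=r\min\Bigl\{\frac{(K/T)^{1/2}}G,\frac{(K/T)^{1/p}}\sigma\Bigr\},$$

$$\beta_0=\eta^{q-1}(\Xi V)^q,\qquad\beta_1=3\mu G^2+9\mu^{p-1}r^{2-p}\sigma^p,\qquad\beta=\beta_0+\beta_1 .$$

**Algorithm 1 (Reweighted gradient particles).** Start with $w_i=1/N$ and $z_i=c_i$. In round $t$:

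1. Let $S_0=\{1,\dots,N\}$. For $j=1,2,\dots$, while $w(S_0)>\beta/V$, set $S_j=\mathrm{Trim}(S_0)$ and remove $S_j$ from $S_0$. Write $\alpha_j=w(S_j)$ for the resulting groups, including $j=0$.
2. Draw $j_t$ with probabilities $(\alpha_j)$, and independently draw $\xi_t\sim\mathcal N(0,\tau^2I)$. Play $x_t=x_{S_{j_t}}(\xi_t)$ if $j_t\ge1$, and $x_t=c_1$ otherwise. Observe $y_t$ and $g_t$.
3. For $i\in S_j$ with $j\ge1$, set
$$Y_i=\frac{\mathbf 1\{j_t=j\}}{\alpha_j}k_i(\xi_t)y_t,\qquad\lambda_{t,i}=\operatorname{clip}_{1/\eta}(Y_i)-\frac\beta{\alpha_j},\qquad\hat g_i=\frac{\mathbf 1\{j_t=j\}}{\alpha_j}\phi_i(\xi_t)g_t .$$
For $i\in S_0$, set $\lambda_{t,i}=-V$ and $\hat g_i=0$.
4. Update every particle:
$$z_i\leftarrow\Pi_{\mathcal X_i}(z_i-\mu\hat g_i),\qquad w_i\leftarrow\Bigl(1-\frac1T\Bigr)\frac{w_ie^{-\eta\lambda_{t,i}}}{\sum_lw_le^{-\eta\lambda_{t,l}}}+\frac1{NT}.$$

We write $w_{t,i}$ and $z_{t,i}$ for the state at the start of round $t$. The *frozen variant* sets $\mu=\beta_1=0$ and so ignores the gradients. A round uses at most $N$ projections and a number of arithmetic operations polynomial in $N$ and $d$.

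## 5 Upper Bounds

**Theorem 5.1 (Regret at resolution $r$).** Assume (3.1) and (3.2). Let $r\in[D/T,D]$, $K=1+P/r$ and $u_{1:T}\in\mathcal U(P)$.

(a) Algorithm 1 satisfies
$$\mathbb ER_T(u_{1:T})\lesssim d^{3/2}(\log T)^3\,VT^{1/q}K^{(q-1)/q}+(\log T)\,\sigma rT^{1/p}K^{(p-1)/p}.$$

(b) The frozen variant satisfies the same bound with the last term replaced by $GrT$.

Up to the logarithm, the last term in (a) is $B_T$ with the diameter $D$ replaced by the resolution $r$. The proof is in Section 5.4.

### 5.1 Regular groups

**Lemma 5.2 (Trimming).** $\mathrm{Trim}(S)$ is regular and has weight at least $w(S)/2$.

The proof is a determinant argument, given in Appendix A.

### 5.2 An affine minorant for each particle

**Lemma 5.3 (Heights from values, slopes from gradients).** Let $S$ be regular, let $\ell$ be a loss as in Section 3 with subgradient selection $s$, and let $\xi\sim\mathcal N(0,\tau^2I)$. For $i\in S$ put

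$$a_i=\mathbb E\bigl[k_i(\xi)\,\ell(x_S(\xi))\bigr],\qquad b_i=\mathbb E\bigl[\phi_i(\xi)\,s(x_S(\xi))\bigr].$$

With $\varepsilon=5\kappa V/T$, the following hold.

(a) $a_i+\langle b_i,u-z_i\rangle\le\ell(u)+\varepsilon$ for all $u\in\mathcal X$.

(b) $\sum_{i\in S}\bar w_ia_i\ge\mathbb E\,\ell(x_S(\xi))-\varepsilon$.

(c) $\mathbb Ek_i(\xi)^2\le\Xi^2$ and $\|b_i\|\le G$.

**Proof.** Write $x=x_S(\xi)$, and let $x'$ be its Jacobian in $\xi$, which exists off finitely many hyperplanes. We have $\phi_i\in[1/2,3/2]$, and $\mathbb E\phi_i=1$ by symmetry.

*Step 1: the sampling map is nearly affine.* Let $Q=(\Gamma+\delta^2I)^{1/2}$ and

$$M=\sum_i\bar w_i(z_i-m)h_i^\top=\kappa^{-1/2}\Gamma Q^{-1}.$$

Since $\Gamma=Q^2-\delta^2I$, we have $z_i-m-\kappa Mh_i=\delta^2\sqrt\kappa\,Q^{-1}h_i$. This vector has norm at most $\delta\sqrt\kappa$.

Let $\chi=\sum_i\bar w_i\mathbf 1\{|\langle\xi,h_i\rangle|\ge1/2\}$. Since $\|h_i\|\le1$, the Gaussian tail bound gives

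$$\mathbb E\chi^2\le\mathbb E\chi\le2e^{-1/(8\tau^2)}=2/T^2 .$$

The difference $\phi_i-1-\langle\xi,h_i\rangle$ vanishes unless $|\langle\xi,h_i\rangle|\ge1/2$, and its absolute value is at most $\|\xi\|$. Using $\sum_i\bar w_ih_i=0$, we obtain almost everywhere

$$|\bar\phi-1|\le\chi\|\xi\|,\qquad\|x-m-M\xi\|\le D\chi\|\xi\|,\qquad\|x'-M\|_{\rm op}\le D\chi.\tag{5.1}$$

Now write

$$z_i-x-x'(\kappa h_i-\xi)=(z_i-m-\kappa Mh_i)-(x-m-M\xi)+(M-x')(\kappa h_i-\xi),$$

where $x'(\cdot)$ denotes the Jacobian applied to a vector. By (5.1) and the Cauchy–Schwarz inequality,

$$\mathbb E\|z_i-x-x'(\kappa h_i-\xi)\|\le\frac DT\Bigl(\sqrt\kappa+\sqrt2\,(\kappa+2\tau\sqrt d)\Bigr)\le\frac{3\kappa D}T.\tag{5.2}$$

*Step 2: integration by parts.* The function $F(\xi)=\ell(x_S(\xi))$ is bounded and Lipschitz. For fixed $\xi$, the subgradient inequality shows that

$$\tilde\xi\mapsto F(\tilde\xi)-\langle s(x),x_S(\tilde\xi)\rangle$$

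is minimized at $\tilde\xi=\xi$. Hence $\nabla F=x'^\top s(x)$ wherever $F$ and $x_S$ are both differentiable, which is almost everywhere.

Let $U_i=\phi_i\cdot(\kappa h_i-\xi)$. Definition (4.2) says that

$$k_i=\phi_i+\langle\xi,U_i\rangle/\tau^2-\operatorname{div}U_i .$$

The field $FU_i$ is locally Lipschitz, and it and its derivatives grow at most linearly. Gaussian integration by parts therefore gives $\mathbb E\operatorname{div}(FU_i)=\mathbb E[F\langle\xi,U_i\rangle]/\tau^2$. It follows that

$$a_i=\mathbb E\bigl[\phi_iF+\langle\nabla F,U_i\rangle\bigr]=\mathbb E\Bigl[\phi_i\bigl(\ell(x)+\langle s(x),x'(\kappa h_i-\xi)\rangle\bigr)\Bigr].$$

Define $\tilde a_i=\mathbb E[\phi_i(\ell(x)+\langle s(x),z_i-x\rangle)]$. By (5.2) and $GD\le V$,

$$|a_i-\tilde a_i|\le\frac{9\kappa V}{2T}.\tag{5.3}$$

*Step 3: parts (a) and (b).* Since $\phi_i\ge0$ and $\mathbb E\phi_i=1$,

$$\tilde a_i+\langle b_i,u-z_i\rangle=\mathbb E\bigl[\phi_i\bigl(\ell(x)+\langle s(x),u-x\rangle\bigr)\bigr]\le\ell(u).$$

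Together with (5.3), this proves (a).

By (4.1), $\sum_i\bar w_i\phi_i(z_i-x)=(1-\bar\phi)(x-m)$. Therefore

$$\Bigl|\sum_i\bar w_i\tilde a_i-\mathbb E\ell(x)\Bigr|=\Bigl|\mathbb E\bigl[(\bar\phi-1)\bigl(\ell(x)-\langle s(x),x-m\rangle\bigr)\bigr]\Bigr|\le2V\,\frac{\sqrt2\,\tau\sqrt d}T\le\frac{\kappa V}{2T}.$$

Together with (5.3), this proves (b).

*Step 4: part (c).* The $L^2$ norm of $d-\|\xi\|^2/\tau^2$ is $\sqrt{2d}$, and that of $\langle\xi,h_i\rangle$ is at most $\tau$. Thus

$$\|k_i\|_{L^2}\le\tfrac32\bigl(1+\sqrt{2d}+\kappa/\tau\bigr)+\kappa+\tau\le3\kappa/\tau .$$

Finally, $\|b_i\|\le G\,\mathbb E\phi_i=G$. ∎

### 5.3 Moving and reweighting the particles

In round $t$, the symbols $a_i$ and $b_i$ refer to Lemma 5.3 applied to $\ell_t$ and the group that contains $i$.

**Lemma 5.4 (One gradient step).** In Algorithm 1, let $i\in S_j$ with $j\ge1$, and let $u\in\mathcal X_i$. Then

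$$\langle b_i,z_{t,i}-u\rangle\le\frac{\mathbb E_t\bigl[\|z_{t,i}-u\|^2-\|z_{t+1,i}-u\|^2\bigr]}{2\mu}+\frac{\beta_1}{\alpha_j}.$$

**Proof.** Write $z=z_{t,i}$, $z^+=z_{t+1,i}$ and $\Delta=\|z-z^+\|\le4r$. The optimality condition for the projection gives

$$\langle\hat g_i,z-u\rangle\le\frac{\|z-u\|^2-\|z^+-u\|^2}{2\mu}+\|\hat g_i\|\Delta-\frac{\Delta^2}{2\mu}.$$

Split $\hat g_i=g'+g''$ according to $g_t=s_t(x_t)+\epsilon_t$. Then $\|g'\|\Delta-\Delta^2/(4\mu)\le\mu\|g'\|^2$, and

$$\|g''\|\Delta-\frac{\Delta^2}{4\mu}\le\min\{\mu\|g''\|^2,\,4r\|g''\|\}\le\mu^{p-1}(4r)^{2-p}\|g''\|^p .$$

By (3.1),

$$\mathbb E_t\hat g_i=b_i,\qquad\mathbb E_t\|g'\|^2\le\frac{9G^2}{4\alpha_j},\qquad\mathbb E_t\|g''\|^p\le\frac94\sigma^p\alpha_j^{1-p}\le\frac{9\sigma^p}{4\alpha_j}.$$

Taking expectations proves the claim. ∎

**Lemma 5.5 (Fixed share).** Suppose that $\eta\lambda_{t,i}\ge-3/2$ for all $t$ and $i$. If the sequence $i_1,\dots,i_T$ consists of at most $K$ constant segments, then

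$$\sum_t\bigl(\langle w_t,\lambda_t\rangle-\lambda_{t,i_t}\bigr)\le\frac H\eta+\eta\sum_t\sum_iw_{t,i}\lambda_{t,i}^2 .$$

This is the second-order form of the bound of Herbster and Warmuth (1998). Appendix A contains a proof.

### 5.4 Proof of Theorem 5.1

*Reductions.* Since $R_T\le VT$, we may assume $K\le T$. Put

$$E=Gr\sqrt{TK}+\sigma rT^{1/p}K^{(p-1)/p}.$$

The parameter choices give

$$\frac H\eta=\beta_0T=\Xi VT^{1/q}H^{(q-1)/q},\qquad\beta_1T\le9E,\qquad\frac{r^2K}\mu\le E.\tag{5.4}$$

Moreover, $\Xi\lesssim d(\log T)^{3/2}$, $\ 1\le H/K\lesssim d\log T$, and $Gr\sqrt{TK}\le VT^{1/q}K^{(q-1)/q}$. For part (a) it therefore suffices to prove

$$\mathbb ER_T\lesssim\beta T\log T+r^2K/\mu.\tag{5.5}$$

If $\beta\ge V$, this follows from $R_T\le VT$.

Assume $\beta<V$. Then $\beta_0=\Xi V(\eta\Xi V)^{q-1}<V$ forces $\eta\Xi V<1$. Consequently

$$\eta V\le1/27,\qquad8\eta V^2\le\eta\Xi^2V^2\le\beta_0 .$$

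By Lemma 5.2, each new group takes at least half of the remaining weight. Since $\beta/V\ge T^{-1/2}$ by (5.4), there are at most $J=\log_2T$ groups besides $S_0$. Each of them has $\alpha_j\ge\beta/(2V)$, so its bonus $\beta/\alpha_j$ is at most $2V$. In particular, the hypothesis of Lemma 5.5 holds.

*The value estimates.* Let $i\in S_j$ with $j\ge1$, and write $\hat Y_i=\operatorname{clip}_{1/\eta}(Y_i)$. By (3.2) and Lemma 5.3(c),

$$\mathbb E_tY_i=a_i,\qquad\mathbb E_t|Y_i|^q\le(\Xi V)^q/\alpha_j .$$

Both $|Y_i-\hat Y_i|$ and $\eta\hat Y_i^2$ are at most $\eta^{q-1}|Y_i|^q$. Hence

$$|\mathbb E_t\hat Y_i-a_i|\le\frac{\beta_0}{\alpha_j},\qquad\eta\,\mathbb E_t\hat Y_i^2\le\frac{\beta_0}{\alpha_j}.\tag{5.6}$$

*The learner's loss.* Apply Lemma 5.3(b) and (5.6) in each group. Since $\alpha_0V\le\beta$,

$$\begin{aligned}\mathbb E_t\langle w_t,\lambda_t\rangle&\ge\sum_{j\ge1}\alpha_j\Bigl(\mathbb E_t\ell_t(x_{S_j}(\xi_t))-\varepsilon-\frac{2\beta}{\alpha_j}\Bigr)-\alpha_0V\\&\ge\mathbb E_t\ell_t(x_t)-\varepsilon-(2J+2)\beta.\end{aligned}\tag{5.7}$$

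Outside $S_0$ we have $\lambda_{t,i}^2\le2\hat Y_i^2+8V^2$, and on $S_0$ we have $\lambda_{t,i}^2=V^2$. Thus

$$\eta\,\mathbb E_t\sum_iw_{t,i}\lambda_{t,i}^2\le2J\beta_0+8\eta V^2\le(2J+1)\beta.\tag{5.8}$$

*The comparator's particle.* Divide time into segments as follows. At the first round of a segment, choose $i$ with $\|u_t-c_i\|\le r$, and keep $i_t=i$ for as long as $u_t\in\mathcal X_i$. The comparator travels more than $r$ between the starts of consecutive segments, so there are at most $K$ segments. The sequence $(i_t)$ is deterministic.

Put $\Delta_t=\|z_{t,i_t}-u_t\|^2-\|z_{t+1,i_t}-u_t\|^2$. We claim that

$$\mathbb E_t\lambda_{t,i_t}\le\ell_t(u_t)+\varepsilon+\frac{\mathbb E_t\Delta_t}{2\mu}.\tag{5.9}$$

If $i_t\in S_0$, this holds because $\lambda_{t,i_t}=-V$ and $\Delta_t=0$. If $i=i_t\in S_j$ with $j\ge1$, then (5.6) and Lemma 5.3(a) give

$$\mathbb E_t\lambda_{t,i}\le a_i-\frac{\beta_1}{\alpha_j}\le\ell_t(u_t)+\varepsilon+\langle b_i,z_{t,i}-u_t\rangle-\frac{\beta_1}{\alpha_j},\tag{5.10}$$

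and Lemma 5.4 yields (5.9).

Each cell has diameter at most $4r$. Within a segment we therefore have

$$\|z_{t,i}-u_t\|^2-\|z_{t,i}-u_{t-1}\|^2\le8r\|u_t-u_{t-1}\|.$$

Telescoping on each segment gives $\sum_t\Delta_t\le16r^2K+8rP\le24r^2K$.

*Conclusion.* Take expectations in Lemma 5.5 and insert (5.7), (5.8) and (5.9):

$$\mathbb ER_T\le\frac H\eta+(4J+3)\beta T+2\varepsilon T+\frac{12r^2K}\mu .$$

Here $H/\eta=\beta_0T$ and $2\varepsilon T=10\kappa V\le2\Xi V\le2\beta_0T$. This proves (5.5) and part (a).

In the frozen variant $z_{t,i}=c_i$, so the inner product in (5.10) is at most $2Gr$. The same argument then gives $2GrT$ in place of $12r^2K/\mu$, which proves part (b). ∎

## 6 Lower Bounds

For $W>0$ define

$$\Psi(W)=\min\bigl\{(WT)^{2/(p+2)}(\sigma P)^{p/(p+2)},\ (WT)^{2/3}(GP)^{1/3}\bigr\},$$

$$\Phi(W)=A_T+\min\bigl\{B_T,\ C_T,\ W\sqrt T+\Psi(W)\bigr\}.$$

Let $d_0\ge1$ be such that $\mathcal X$ contains a $d_0$-dimensional Euclidean ball of diameter $D$. One can take $d_0=1$ for every domain, and $d_0=d$ for a ball.

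**Theorem 6.1 (Minimax regret with loss values).** For all parameters as in Section 3,

$$\Phi(d_0V)\ \lesssim\ \mathfrak R_T\ \lesssim\ (\log T)^3\,\Phi(d^{3/2}V).$$

Since $\Phi(cW)\le c\,\Phi(W)$ for $c\ge1$, the two sides differ by $O(d^{3/2}\log^3T)$ on every domain and by $O(\sqrt d\log^3T)$ on a ball. The theorem has three consequences.

- *Unit scales.* If $G=D=V=\sigma=1$, then $\Phi(1)$ is of order $\sqrt T+T^{2/(p+2)}P^{p/(p+2)}$, because $\max\{1/3,(p-1)/p\}\le p/(p+2)\le1/2$. This gives (1.1).
- *Both observations are needed.* A learner that ignores gradients is subject to the lower bound for every $\sigma$, so at unit scales its worst-case regret is $\Omega(T^{2/3}P^{1/3})$. A learner that ignores values is subject to the lower bound of Aggarwal (2026a).
- *Large range or dimension.* If $d_0V\ge GD\sqrt T$, then $\Phi(d_0V)=A_T+\min\{B_T,C_T\}$. By Proposition 3.1(a), a learner that ignores values is then optimal up to a numerical constant.

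The lower bound rests on the following construction.

**Theorem 6.2 (Many short moves).** Let $n\in\{1,\dots,T\}$ and $r\in(0,D/2]$ satisfy $2r(n-1)\le P$. Then

$$\mathfrak R_T\ge\frac1{384\pi}\min\bigl\{GrT,\ \sigma rT^{1/p}n^{(p-1)/p},\ d_0V\sqrt{Tn}\bigr\}.$$

**Proof.** *The instance.* Put the origin at the center of the $d_0$-dimensional ball, identify its span with $\mathbb R^{d_0}$, and let $\bar x$ be the orthogonal projection of $x$ onto this span. Let $L=\lfloor T/n\rfloor$, so that $nL\ge T/2$, and set

$$\rho=\min\Bigl\{\frac G2,\ \frac\sigma{2L^{(p-1)/p}},\ \frac{d_0V}{8\pi r\sqrt L}\Bigr\}.$$

For $\nu\in\{\pm1\}^{d_0}$ define

$$\theta_\nu=\frac{r\nu}{\sqrt{d_0}}\in\mathcal X,\qquad f_\nu(x)=\rho\Bigl(\sqrt{r^2+\|\bar x-\theta_\nu\|^2}-r\Bigr).$$

The function $f_\nu$ is convex and $\rho$-Lipschitz, and it vanishes at $\theta_\nu$. On $\mathcal X$ it satisfies $0\le f_\nu\le\rho D\le V/2$.

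Split the first $nL$ rounds into $n$ blocks of length $L$, and draw an independent uniform $\nu$ for each block. On that block let

$$\ell_t=f_\nu+\zeta_t,\qquad u_t=\theta_\nu,\qquad g_t=2L\,I_t\,\nabla f_\nu(x_t).$$

Here the $I_t$ are independent Bernoulli variables with mean $1/(2L)$. The offsets $\zeta_t$ are independent with density $\omega^2$, where

$$\omega(\zeta)=\sqrt{2/V}\cos(\pi\zeta/V)\,\mathbf 1\{|\zeta|\le V/2\}.$$

On the remaining rounds the losses and observations are zero, and the comparator does not move.

We have $|\ell_t|\le V$, and the path length is at most $2r(n-1)\le P$. The gradient is unbiased, and its noise has conditional $p$-th moment at most

$$\rho^p\bigl((2L)^{p-1}+1\bigr)\le(2\rho)^pL^{p-1}\le\sigma^p .$$

Thus every realization of the signs and offsets gives an admissible instance.

*Flipping a sign changes the values little.* Let $\nu^i$ be $\nu$ with coordinate $i$ flipped. The expressions under the square roots in $f_\nu(x)$ and $f_{\nu^i}(x)$ differ by $4r|\bar x_i|/\sqrt{d_0}$. Each square root is at least $\|\bar x\|/\sqrt2$, because $\|\bar x\|\le r+\|\bar x-\theta_\nu\|$ for every $\nu$. Therefore

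$$\sum_{i=1}^{d_0}\bigl(f_\nu(x)-f_{\nu^i}(x)\bigr)^2\le\frac{8\rho^2r^2}{d_0}\qquad\text{for all }x.\tag{6.1}$$

*The information in one block.* Fix a block. With probability $(1-1/(2L))^L\ge1/2$, all of its $I_t$ vanish. Condition on this event, on the earlier blocks, and on the learner's random draws. The block's $\nu$ is still uniform, and each $x_t$ is a function of the earlier values in the block. Let $\mathbb P_\nu$ be the law of the block's $L$ values.

For any two densities $\mathsf p$ and $\mathsf p'$, bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}\Bigl(\mathsf p\,\Big\|\,\frac{\mathsf p+\mathsf p'}2\Bigr)\le\int\frac{(\mathsf p-\mathsf p')^2}{2(\mathsf p+\mathsf p')}\le\int\bigl(\sqrt{\mathsf p}-\sqrt{\mathsf p'}\bigr)^2 .$$

For translates of $\omega^2$ at distance $\Delta$, the right side is at most $\Delta^2\|\omega'\|_{L^2}^2=\pi^2\Delta^2/V^2$.

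Let $\mathbb M_{\nu,i}=\mathbb M_{\nu^i,i}$ be the law whose conditional density at each round is the average of those of $\mathbb P_\nu$ and $\mathbb P_{\nu^i}$. By the chain rule and (6.1),

$$\frac1{d_0}\sum_i\mathrm{KL}(\mathbb P_\nu\,\|\,\mathbb M_{\nu,i})\le\frac{8\pi^2\rho^2r^2L}{d_0^2V^2}.$$

The triangle inequality through $\mathbb M_{\nu,i}$, followed by Pinsker's and Jensen's inequalities, gives

$$\operatorname*{avg}_{\nu,i}\mathrm{TV}(\mathbb P_\nu,\mathbb P_{\nu^i})\le\frac{4\pi\rho r\sqrt L}{d_0V}\le\frac12.\tag{6.2}$$

*The regret.* For a round $t$ of the block, let $e_t$ be the fraction of coordinates with $\nu_i\bar x_{t,i}\le0$. We have

$$\mathbb P_\nu(\nu_i\bar x_{t,i}\le0)+\mathbb P_{\nu^i}(\nu_i\bar x_{t,i}\ge0)\ge1-\mathrm{TV}(\mathbb P_\nu,\mathbb P_{\nu^i}).$$

Averaging over $\nu$ and $i$ and using (6.2) shows that the conditional mean of $e_t$ is at least $1/4$. Since $\|\bar x_t-\theta_\nu\|^2\ge r^2e_t$, the regret of the round satisfies

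$$f_\nu(x_t)\ge\rho r\bigl(\sqrt{1+e_t}-1\bigr)\ge\rho re_t/3 .$$

This regret is also nonnegative off the conditioning event, so its expectation is at least $\rho r/24$.

Summing over the $nL$ rounds gives $\mathbb ER_T\ge\rho rT/48$. Some realization of the signs and offsets has at least this expected regret, and fixing it makes the losses and the comparator deterministic. Substituting $L\le T/n$ into $\rho$ completes the proof. ∎

**Proof of Theorem 6.1.** For $P>0$ and real $n>0$, let

$$\psi(n)=P\min\bigl\{\sigma(T/n)^{1/p},\ GT/n\bigr\}.$$

This function decreases in $n$, while $W\sqrt{Tn}$ increases. They meet at a unique point $n_*$, and solving for each of the two branches gives

$$W\sqrt{Tn_*}=\psi(n_*)=\Psi(W).\tag{6.3}$$

*Lower bound.* Take $W=d_0V$. Since $\mathfrak R_T\ge A_T/8$, it suffices to bound $\mathfrak R_T$ below by the minimum that appears in $\Phi(W)$.

Theorem 6.2 with $r=D/2$ and $n=\lfloor P/D\rfloor+1\ge\Lambda/2$ gives

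$$\mathfrak R_T\gtrsim\min\{C_T,\ B_T,\ W\sqrt{T\Lambda}\}.$$

If $P=0$ or $n_*\le\Lambda$, then $W\sqrt T+\Psi(W)\le2W\sqrt{T\Lambda}$, and we are done.

Otherwise $n_*>\Lambda$, and hence $W\sqrt T\le\Psi(W)$. Also $W\sqrt{Tn_*}\le GPT/n_*\le WT^2/n_*$, so $n_*\le T$. Apply Theorem 6.2 with $n=\lfloor n_*\rfloor\ge n_*/2$ and $r=P/(2n_*)\le D/2$. By (6.3), each of its three terms is at least $\Psi(W)/4$.

*Upper bound.* Take $W=d^{3/2}V$ and $q=2$. Proposition 3.1(a) and $R_T\le C_T$ give

$$\mathfrak R_T\lesssim A_T+\min\{B_T,C_T\}.\tag{6.4}$$

It remains to prove $\mathfrak R_T\lesssim(\log T)^3\bigl(A_T+W\sqrt T+\Psi(W)\bigr)$. For $P=0$ this is Theorem 5.1(b) with $r=D/T$.

For $P>0$, let $n=\max\{1,n_*\}$. By (6.3), $W\sqrt{Tn}\le W\sqrt T+\Psi(W)$ and $\psi(n)\le\Psi(W)$. There are three cases.

- If $P/n\in[D/T,D]$, take $r=P/n$, so that $K\le2n$. The better of the two parts of Theorem 5.1 gives regret $\lesssim(\log T)^3\bigl(W\sqrt{Tn}+\psi(n)\bigr)$.
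- If $P/n<D/T$, use Theorem 5.1(b) with $r=D/T$. Again $K\le2n$, and $GrT\le W$.
- If $P/n>D$, then $\Lambda\le2P/D$. Hence $\min\{B_T,C_T\}\le2\psi(P/D)\le2\psi(n)$, and (6.4) suffices. ∎

## 7 Conclusion

In fixed dimension, observing bounded loss values changes the exponent of $P/T$ in heavy-tailed dynamic regret from $(p-1)/p$ to $p/(p+2)$. For $p\in(1,2)$, neither observation attains this exponent alone. The values locate the comparator up to a resolution $r$, and the gradients follow it below that resolution.

The upper bound has three limitations. Algorithm 1 is tuned with $G$, $V$, $\sigma$, $p$ and $P$. Its bonuses use a conditional moment bound, whereas the gradient-only rate holds under an unconditional one. Its running time is exponential in $d$. We do not know whether these can be removed, and we have not determined the exact powers of $d$ and $\log T$.

## Appendix A. Proofs of Lemmas 5.2 and 5.5

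**Proof of Lemma 5.2.** The procedure never deletes the last particle, so it ends with a nonempty set.

Suppose that $i$ is deleted from $S'$, and write $v=z_i-m'$ and $\bar w_i=w_i/w(S)$. A weighted scatter matrix is smallest, in the semidefinite order, when it is centered at the weighted mean. Hence

$$\Sigma(S'\setminus\{i\})\preceq\Sigma(S')-\bar w_ivv^\top .$$

The matrix determinant lemma gives

$$\det\Sigma(S'\setminus\{i\})\le\bigl(1-\bar w_iv^\top\Sigma(S')^{-1}v\bigr)\det\Sigma(S')\le e^{-\kappa\bar w_i}\det\Sigma(S').$$

The determinant starts at no more than $(\delta^2+D^2)^d$ and never falls below $\delta^{2d}$. The deleted fraction of the weight is therefore at most $d\log(1+T^2)/\kappa=1/2$.

The covariance $\Gamma$ of the final set $S'$ is normalized by $w(S')\le w(S)$, so $\Gamma+\delta^2I\succeq\Sigma(S')$. The stopping condition then gives $\|h_i\|\le1$ for all $i\in S'$. ∎

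**Proof of Lemma 5.5.** Let $\tilde w_{t+1,i}\propto w_{t,i}e^{-\eta\lambda_{t,i}}$ be the normalized weights before mixing. We use $e^{-x}\le1-x+x^2$ for $x\ge-3/2$, and $\log(1+x)\le x$. These give

$$\log\frac{\tilde w_{t+1,i}}{w_{t,i}}\ge\eta\bigl(\langle w_t,\lambda_t\rangle-\lambda_{t,i}\bigr)-\eta^2\sum_lw_{t,l}\lambda_{t,l}^2 .$$

The mixing step ensures $w_{t,i}\ge1/(NT)$ and $w_{t+1,i}\ge(1-1/T)\tilde w_{t+1,i}$. On a segment of length $L$ with constant $i$, the left side therefore sums to at most

$$\log(NT)+(L-1)\log\frac T{T-1}.$$

Over all segments the sum is at most $K\log(NT)+1\le H$. Dividing by $\eta$ proves the lemma. ∎

## Appendix B. Heavy-Tailed Loss Values

**Corollary B.1.** Fix $d$, and let $G=D=V=\sigma=1$ and $1\le P\le T-1$. If the values are only required to satisfy (3.2), then the minimax regret is $\widetilde\Theta\bigl(T(P/T)^\gamma\bigr)$, where

$$\gamma=\begin{cases}\dfrac{p-1}p,&q\le p,\\[2mm]\dfrac{p(q-1)}{p(q-1)+q},&q>p.\end{cases}$$

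In the second case $\gamma>(p-1)/p$.

**Proof.** We modify the instance of Theorem 6.2, with $d_0=1$. Remove the offsets, and replace the third term in the definition of $\rho$ by $V/(4rL^{(q-1)/q})$. Let $f_0$ be defined like $f_\nu$ with $\theta_\nu$ replaced by $0$, and let the oracle return

$$y_t=f_0(x_t)+2L\,I_t\bigl(f_\nu(x_t)-f_0(x_t)\bigr).$$

This value is unbiased. Since $|f_\nu-f_0|\le\rho r$, its conditional $L^q$ norm is at most $V/2+\rho r(2L)^{(q-1)/q}\le V$.

When all $I_t$ of a block vanish, the observations in that block do not depend on $\nu$, so (6.2) holds trivially. The last step of the proof of Theorem 6.2 then gives the lower bound

$$\Omega\Bigl(T\min\bigl\{r(n/T)^{(p-1)/p},\ (n/T)^{(q-1)/q}\bigr\}\Bigr)\tag{B.1}$$

for all $n$ and $r$ allowed in that theorem.

If $q\le p$, take $r=1/2$ and $n=\lfloor P\rfloor+1$ in (B.1). This gives $\Omega(T(P/T)^{(p-1)/p})$, which Proposition 3.1(a) matches.

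If $q>p$, define $x\in(0,1]$ by $x^{1+1/p-1/q}=P/T$. Put $r_*=x^{1/p-1/q}$ and $n_*=xT=P/r_*$. Then $r_*\in[1/T,1]$, $n_*\in[1,T]$, and

$$r_*x^{(p-1)/p}=x^{(q-1)/q}=(P/T)^\gamma .$$

The lower bound follows from (B.1) with $r=r_*/2$ and $n=\lfloor n_*\rfloor$. The upper bound follows from Theorem 5.1(a) with $r=r_*$.

Finally, $p(q-1)/(p(q-1)+q)$ is strictly increasing in $q$ and equals $(p-1)/p$ at $q=p$. ∎
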